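\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}

\title{No Kernel Can Replace the Margin Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Large margin Distribution Machine (LDM) adds the margin mean and the margin variance to the objective of the support vector machine (SVM). Since SVM with a rich kernel is universally consistent, it has been unclear whether these terms achieve anything that a better kernel cannot. In this paper, we prove an exponential separation. For halfspaces with margin $\gamma$ and label noise that is constant or affine in the margin, linear LDM learns from $O(1/\gamma^2)$ examples. In contrast, for \emph{every} bounded kernel, SVM can be no better than guessing after $e^{\Omega(1/\gamma)}$ examples, even if it is tuned in hindsight and allowed to overfit. The exponent is optimal, and the lower bound also holds for the logistic, exponential and squared losses. Both statistics matter. Among machines that use only the margin mean, exactly one weight escapes the lower bound under constant noise, and no weight does once the noise varies with the margin.
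\end{abstract}

\section{Introduction}

SVM \cite{CV} separates two design choices. The objective asks for a large margin, and the kernel decides which functions are available. With a universal kernel the method is consistent for every distribution \cite{St}, so a failure of SVM is usually blamed on the kernel.

Zhang and Zhou \cite{ZZ} changed the objective instead. Motivated by the margin theory of boosting \cite{GZ}, their LDM rewards the mean of the margins and penalizes their variance, and it compared favourably with SVM in their experiments. Their analysis gives an upper bound on the error of LDM, which cannot show that SVM is worse. Label noise suggests where a real difference may lie. Long and Servedio \cite{LS} showed that random label flips defeat the usual convex losses on a fixed set of features, but richer models escape their example \cite{MNW}. Daniely et al.\ \cite{DLS} obtained lower bounds for general kernels, but under adversarial noise, and only for learners that nearly minimize the \emph{population} loss. It has thus remained possible that a suitable kernel, perhaps helped by benign overfitting, lets SVM do whatever LDM does.

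In this paper, we rule this out. We consider data that are linearly separable with margin $\gamma$ before their labels are flipped at random. The flip rate is constant or decreases linearly with the margin. LDM fits this model exactly: the mean term absorbs the constant part of the noise and the variance term absorbs the linear part. Our main result is that neither term can be traded for a kernel. It applies to the actual minimizer of the training objective, for discontinuous kernels as well as smooth ones. The proof uses Ramsey's theorem to reduce an arbitrary kernel to a power series plus a diagonal, and then works directly with the optimality conditions, so it never assumes that the learner generalizes.

Section 2 fixes the notation. Section 3 analyses LDM. Section 4 proves the lower bound and its tightness. Section 5 compares with earlier work, and Section 6 concludes.

\section{Preliminaries}

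Instances lie in the unit ball of $\R^d$ and labels in $\{+1,-1\}$. The training set $(x_1,y_1),\dots,(x_m,y_m)$ is drawn i.i.d. A kernel $K(x,x')=\ip{\phi(x)}{\phi(x')}$ is always scaled so that $K(x,x)\le1$. A predictor $f(x)=\ip{w}{\phi(x)}+w_0$ has margins $M_i=y_if(x_i)$. For a convex loss $\ell$ and $C>0$, a \emph{kernel machine} solves
\begin{equation}\label{eq:km}
\min\ \ \frac12\|w\|^2+C\sum_{i=1}^m\ell(M_i).
\end{equation}
The intercept $w_0$ is either optimized freely or fixed at $0$. SVM uses the hinge loss $(1-t)_+$. With $\bar M$ and $V$ denoting the empirical mean and variance of the margins, LDM solves
\begin{equation}\label{eq:ldm}
\min_w\ \ \frac12\|w\|^2+\lambda_1V-\lambda_2\bar M+C\sum_{i=1}^m(1-M_i)_+ ,\qquad w_0=0 .
\end{equation}
When $\lambda_1=0$ and $\lambda_2=\mu Cm$, this is (\ref{eq:km}) with the \emph{mean-only loss}
\[
\ell_\mu(t)=(1-t)_+-\mu t .
\]

We call a convex loss $\ell\ge0$ \emph{standard} if it is differentiable at $0$ with $\ell'(0)<0$, and its negative right derivative $D=-\ell'_+$ satisfies $D(R_0t)\le\frac12\max\{D(t),0\}$ for some $R_0>1$ and all $t\ge1$. The hinge, squared hinge, squared, logistic and exponential losses are standard, with $R_0=2$.

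A \emph{dot-product kernel} has the form $K(x,x')=\sum_{l\ge0}a_l\ip{x}{x'}^l$ on the unit sphere, with $a_l\ge0$. Polynomial kernels and RBF kernels of every width are examples.

\section{LDM under Label Noise}

In this section, we define the noise model and show that LDM learns it.

\subsection{Formulation}

Fix $0<b_0<1$ and $0\le b_1\le1-b_0$. A \emph{$\gamma$-problem} is a distribution of $(x,y)$ together with a unit vector $w^*$ such that, almost surely,
\[
|\ip{w^*}{x}|\ge\gamma,\qquad \E[y\mid x]=\sgn\ip{w^*}{x}\cdot\bigl(b_0+b_1|\ip{w^*}{x}|\bigr).
\]
The case $b_1=0$ is random classification noise of rate $(1-b_0)/2$. The error of $f$ is measured against the clean labels: $\err(f)=\Pr[f(x)\ip{w^*}{x}\le0]$. Put
\[
\mu^*=\frac{1-b_0}{2b_0},\qquad \nu^*=\frac{\gamma b_1}{2b_0},\qquad \ell^*(t)=(1-t)_+-\mu^*t+\frac{\nu^*}2t^2 .
\]
Let $\hat w$ solve (\ref{eq:km}) with the loss $\ell^*$, the linear kernel and $w_0=0$. Then $\hat w$ is the LDM solution for $\lambda_1=\nu^*Cm/2$ and $\lambda_2=Cm(\mu^*-\nu^*\bar M(\hat w))$. Indeed, the two objectives are strongly convex, and up to a constant they differ by $\lambda_1(\bar M-\bar M(\hat w))^2$, whose gradient vanishes at $\hat w$. Note that $\lambda_2$ depends on the sample when $b_1>0$.

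\subsection{Analysis}

The next theorem uses known tools, namely a loss matched to the noise \cite{AHW} and replace-one stability \cite{BE}. For $b_1=0$ the loss is a shifted leaky ReLU, and this rate is essentially known \cite{DDKWZ}.

\begin{theorem}\label{thm:up}
Let $C=b_0/(12\gamma\sqrt m)$. For every $\gamma$-problem in every dimension,
\[
\E\,\err(\hat w)\le\frac{24}{b_0\gamma\sqrt m}.
\]
\end{theorem}

\begin{proof}
Write $\mu,\nu,\ell$ for $\mu^*,\nu^*,\ell^*$. Fix $x$, and suppose by symmetry that $s=\ip{w^*}{x}>0$. The conditional risk $f\mapsto\E[\ell(yf)\mid x]$ is convex. Its derivative is $\nu(f-s/\gamma)$ for $f>1$, and $\nu(f-s/\gamma)-(1+b_0+b_1s)/2\le-1/2$ for $|f|<1$. So it is minimized at $f=s/\gamma$, and it exceeds its minimum by at least $1/2$ when $f\le0$. With $\mathcal L$ denoting the expected loss, this gives
\[
\err(w)\le2\bigl(\mathcal L(w)-\mathcal L(w^*/\gamma)\bigr).
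\]

Let $\rho=1/(Cm)$, so that $\hat w$ minimizes $\frac\rho2\|w\|^2+\frac1m\sum_i\ell(M_i)$, and note that $\nu\le\rho m/2$. Comparing with $w=0$ and using $\ell(t)\ge1-(1+\mu)t+\nu t^2/2$, we get $\nu(\frac1m\sum_iM_i^2)^{1/2}\le2(1+\mu)$. Hence $G=1+\mu+\nu|M_1|$ satisfies $\E G^2\le9(1+\mu)^2$.

Replace the first example by an independent copy. Let $G'$ be the new value of $G$, and let $\Delta$ be the distance between the two solutions. We have $\ell(t')-\ell(t)\le(1+\mu+\nu|t|)|t'-t|+\nu(t'-t)^2/2$. Strong convexity therefore gives $\rho m\Delta^2\le(G+G')\Delta+\nu\Delta^2$, so $\Delta\le2(G+G')/(\rho m)$. The expected gap between test and training loss is at most $\E[G\Delta+\nu\Delta^2/2]\le8\E G^2/(\rho m)$. Thus, for every fixed $w$,
\begin{equation}\label{eq:stab}
\E\mathcal L(\hat w)\le\mathcal L(w)+\frac\rho2\|w\|^2+\frac{72(1+\mu)^2}{\rho m}.
\end{equation}
Take $w=w^*/\gamma$ and use $1+\mu\le1/b_0$.
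\end{proof}

\section{Limits of Kernel Machines}

In this section, we state the lower bound, prepare three lemmas, and then give the proof in two cases.

\subsection{Main Result}

Fix a constant $K_0>0$. The theorem covers machines with a free intercept and any kernel. It also covers machines without an intercept whose kernel satisfies $K\ge K_0$. The latter include every kernel with a constant feature appended, and RBF kernels of width bounded below.

\begin{theorem}\label{thm:main}
Let $0<\epsilon<1/2$. Let $\ell$ be a standard loss, or let $\ell=\ell_\mu$ with $\mu>0$ and $(\mu,b_1)\ne(\mu^*,0)$. There are $c,m_0>0$, depending only on $\ell,b_0,b_1,\epsilon,K_0$, such that the following holds whenever $m_0\le m\le e^{c/\gamma}$.
\begin{enumerate}
\item[(a)] There is a $\gamma$-problem in dimension $m^3+4$ on which, with probability at least $1-\epsilon$, every solution of (\ref{eq:km}), for every dot-product kernel and every $C>0$, has error at least $1/2-\epsilon$.
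\item[(b)] For every $J\ge1$ and $\bar C<\infty$ there is $d$ with the following property. For any $J$ kernels on the unit sphere of $\R^d$ there is a $\gamma$-problem on which, with probability at least $1-\epsilon$, every solution of (\ref{eq:km}), for every convex combination of these kernels and every $C\le\bar C$, has error at least $1/2-\epsilon$.
\end{enumerate}
\end{theorem}

The bound $\bar C$ is arbitrary and affects only the dimension. Since one event covers all these kernels and all these values of $C$, neither cross-validation nor multiple kernel learning helps.

Together, the two theorems identify the role of each statistic. The mean is needed, because every standard loss fails. Under constant noise, $\mu^*$ is the only weight at which a mean-only machine succeeds. When $b_1>0$ the variance is needed as well, because every $\ell_\mu$ fails.

Below, $\gamma\le c/\ln m_0$ may be assumed smaller than any given constant.

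\subsection{Reducing the Kernel}

For $s,s'\in[N]^n$, let $E(s,s')=\{i:s_i=s_i'\}$.

\begin{lemma}\label{lem:ramsey}
For all $n,Q,J$ and $\zeta>0$ there is $N$ with the following property. For any kernels $K^1,\dots,K^J$ on $[N]^n$ there are sets $A_1,\dots,A_n\subseteq[N]$ of size $Q$, and numbers $\lambda^j_T\ge0$ for $T\subseteq[n]$ with $\sum_T\lambda_T^j\le1$, such that
\[
\Bigl|K^j(s,s')-\sum_{T\subseteq E(s,s')}\lambda_T^j\Bigr|\le\zeta\qquad\text{for all $j$ and all }s,s'\in A_1\times\dots\times A_n .
\]
\end{lemma}

\begin{proof}
A \emph{box} is a product of $n$ two-element subsets of $[N]$. The product Ramsey theorem \cite{GRS} states that, for any $Q'$ and any number of colours, if $N$ is large enough then every colouring of the boxes is constant on the boxes inside some product of $n$ sets of size $Q'$.

Colour a box by the values of the $J$ kernels on pairs of its vertices, rounded to multiples of $1/Q'$. Take a monochromatic product and delete the largest element of each factor. On the remaining grid, each $K^j(s,s')$ is within $1/Q'$ of a function of the pattern $(\sgn(s_i-s_i'))_i$.

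If the lemma fails for all $N$, let $Q'\to\infty$ along counterexamples, and pass to a subsequence on which these functions converge. Each limit defines a positive semidefinite kernel $K$ on $\mathbb N^n$ that depends only on the pattern. It suffices to show that $K$ has exactly the claimed form. Let $\phi$ be a feature map of $K$.

Fix a coordinate and two settings $r,r'$ of the other coordinates. Put $v_t=\phi(t,r)$ and $v'_t=\phi(t,r')$. By symmetry of $K$, the value $\ip{v_t}{v_{t'}}$ is the same for all $t\ne t'$. So $v_t$ converges weakly to some $v$, and likewise $v_t'$ converges weakly to some $v'$. Taking the two limits in either order shows that $\ip{v_t}{v'_{t'}}=\ip{v}{v'}$ both for $t<t'$ and for $t>t'$. Hence $K(s,s')=h(E(s,s'))$ for some function $h$.

Put $\lambda_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}h(U)$. Then $h(E)=\sum_{T\subseteq E}\lambda_T$ and $\sum_T\lambda_T=h([n])\le1$. For each $U$, let $\phi_U$ be the average of $\phi$ over $p$ points that equal $1$ on $U$, where all other entries of all the points used are distinct and larger than $1$. As $p\to\infty$ we have $\ip{\phi_U}{\phi_{U'}}\to h(U\cap U')$. Therefore $\|\sum_{U\subseteq T}(-1)^{|T\setminus U|}\phi_U\|^2\to\lambda_T$, and so $\lambda_T\ge0$.
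\end{proof}

The next lemma hides a planar problem in high dimension. Each instance is generated from a \emph{type} $u=(u^{(1)},u^{(2)})$ in the unit disc, and $u_i$ denotes the type of $x_i$.

\begin{lemma}\label{lem:embed}
Fix a finitely supported distribution of types with $|u^{(2)}|\ge8\gamma$, and let $m\ge4/\epsilon$. Let $\zeta=0$ in setting (a) of Theorem \ref{thm:main}, and let $\zeta>0$ be arbitrary in setting (b). There is a $\gamma$-problem with $|\ip{w^*}{x}-u^{(2)}/4|\le\gamma$ for which the following holds with probability at least $1-\epsilon/2$ over the training set.

There is a set of \emph{good} test pairs $(u,x)$, of probability at least $1-\epsilon/4$, and for each kernel under consideration there are $a_l\ge0$ and $a_*$ with $\sum_la_l\le a_*\le1$, such that
\[
|K(x_i,x_i)-a_*|\le\zeta,\qquad|K(x_i,x_j)-\kappa(u_i\cdot u_j)|\le\zeta,\qquad|K(x_i,x)-\kappa(u_i\cdot u)|\le\zeta
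\]
for all $i\ne j$ and all good $(u,x)$, where
\[
\kappa(t)=\sum_{l\ge0}a_l\Bigl(\frac{2+t}8\Bigr)^l .
\]
If $K\ge K_0$ then $a_0\ge K_0-\zeta$. The dimension is $m^3+4$ in (a), and depends only on $m,\gamma,\epsilon,J,\zeta$ in (b).
\end{lemma}

\begin{proof}
(a) Let $x=(\frac12,\frac{u}{\sqrt8},0)\oplus\sqrt{1-(2+\|u\|^2)/8}\;e_s$, with $s$ uniform in $[m^3]$, and let $w^*=(0,0,1,1)/\sqrt2\oplus0$. Then $\ip{w^*}{x}=u^{(2)}/4$, and instances with different $s$ have inner product $(2+u\cdot u')/8$. The training indices are distinct with probability at least $1-1/m$, and a test index repeats one of them with probability at most $1/m^2$. Take $a_*=\sum_la_l$.

(b) For an even $n$, identify $s\in[N]^n$ with the unit vector $x=n^{-1/2}\sum_ie_{(i,s_i)}\in\R^{nN}$. Apply Lemma \ref{lem:ramsey} with accuracy $\zeta/2$, and rename each $A_i$ as $[Q]$. Put
\[
I_i=\sum_j\sum_{T\ni i}\lambda_T^j(3/8)^{(|T|-1)/2}.
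\]
Since $l(3/8)^{(l-1)/2}\le2$ for all $l$, we have $\sum_iI_i\le2J$. So there is a set $B$ of $n/2$ coordinates with $I_i\le4J/n$.

Given $u$, draw the $s_i$ independently. For $i\notin B$, let $s_i$ be uniform in $[Q]$. For $i\in B$, let it take the values $1,2,3,4$ with probabilities
\[
\frac{1+u^{(1)}}4,\qquad\frac{1-u^{(1)}}4,\qquad\frac{1+u^{(2)}}4,\qquad\frac{1-u^{(2)}}4 .
\]
Let $w^*=n^{-1/2}\sum_{i\in B}(e_{(i,3)}-e_{(i,4)})$. Given $u$, the value $\ip{w^*}{x}$ has mean $u^{(2)}/4$ and variance at most $1/n$.

Consider $m+1$ independent instances. Except with probability $n(m+1)^2/Q$, no two of them agree on a coordinate outside $B$. Two instances of types $u,u'$ agree on the coordinates of $B$ independently, each with probability $(2+u\cdot u')/8\le3/8$. Let $\xi_i$ be the indicators of these agreements. The sum $\sum_{T\subseteq B}\lambda^j_T\prod_{i\in T}\xi_i$ has mean $\kappa(u\cdot u')$, with $a_l=\sum_{T\subseteq B,|T|=l}\lambda_T^j$. Its derivative with respect to $\xi_i$ has $L^2$ norm at most $I_i$. By the Efron--Stein inequality, its variance is at most $\sum_{i\in B}I_i^2\le8J^2/n$. Take $a_*=\sum_T\lambda^j_T$.

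Finally, condition each type on $|\ip{w^*}{x}-u^{(2)}/4|\le\gamma$. This changes the law of the $m+1$ instances by at most $(m+1)/(n\gamma^2)$ in total variation. Choosing $n$ large and then $Q$ large, Chebyshev's inequality makes the probability that any required estimate fails as small as we wish. Markov's inequality then gives the statement about good test pairs. The estimates pass to convex combinations by linearity. The number $a_0=\lambda_\emptyset$ is within $\zeta$ of a value of the kernel, which gives the claim about $K_0$.
\end{proof}

\subsection{The Dual Coefficients}

By the optimality conditions, every solution of (\ref{eq:km}) satisfies
\[
w=\sum_i\alpha_iy_i\phi(x_i),\qquad\alpha_i\in-C\,\partial\ell(M_i).
\]
Moreover, $F=\sum_i\alpha_iy_i$ is zero if the intercept is free. On the event of Lemma \ref{lem:embed}, define
\[
g(u)=\sum_i\alpha_iy_i\kappa(u_i\cdot u)+w_0,\qquad e=\zeta\sum_i|\alpha_i| .
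\]
Then $|f(x)-g(u)|\le e$ for good test pairs. We call a type \emph{lost} if $\sgn(u^{(2)})g(u)<-e$. All good test instances of a lost type are misclassified, so it suffices to show that the lost types have probability at least $1/2-3\epsilon/4$. We always take $\zeta\le K_0/2$, so that $a_0\ge K_0/2$ when there is no intercept.

The excess on the diagonal of the kernel matrix lets each example raise its own margin. To describe this, for $s\ge0$ let
\[
\psi(t)=\{a:\ a\in-\partial\ell(t+sa)\}.
\]
For $s>0$ this is a single number, the negative derivative of the Moreau envelope of $\ell$. For $s=0$ it is $-\partial\ell(t)$, and inequalities refer to all its elements. For $a\in\psi(t)$ and $a'\in\psi(t')$, monotonicity of $\partial\ell$ gives $(a-a')(t-t')\le-s(a-a')^2$. Thus $\psi$ is non-increasing, and both $s\psi(t)$ and $t+s\psi(t)$ are $1$-Lipschitz. For the losses of Theorem \ref{thm:main}, $\psi(0)$ is a single number in $(0,D(0)]$. Put $L=\max\{1,s\psi(0)\}$.

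\begin{lemma}\label{lem:force}
Let $\ell$ be standard or equal to $\ell_\mu$ with $\mu>0$. The constants $v_0,R,c_1$ below do not depend on $s$.
\begin{enumerate}
\item[(i)] For every $\vartheta\in(0,1)$ there is $v_0\in(0,1)$ such that $|\psi(t)-\psi(0)|\le\vartheta\psi(0)$ for $|t|\le v_0L$. Also, $\psi(0)$ is bounded away from $0$ on bounded ranges of $s$.
\item[(ii)] Let $0<\eta<1/2$, and suppose that $\mu<\eta/(1-2\eta)$ if $\ell=\ell_\mu$. There are $R\ge2$ and $c_1\in(0,1)$ such that for each $s$ there exist $0\le\rho_+\le1\le\rho_-\le R$ with $\eta\rho_--(1-\eta)\rho_+\ge c_1$ and
\[
\psi(t)\le\rho_+\psi(0),\qquad\psi(-t)\ge\rho_-\psi(0)\qquad\text{for all }t\ge RL .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $\tau\in(0,1)$ such that $-\partial\ell$ is within $\vartheta D(0)/4$ of $D(0)$ on $[-2\tau,2\tau]$, and put $v_0=\vartheta\tau$. If $s\psi(0)\le\tau$, then $L=1$ and $t+s\psi(t)\in[-2\tau,2\tau]$ for $|t|\le\tau$. This gives the estimate, and also $\psi(0)\ge D(0)/2$. Otherwise $s\psi(0)\ge\tau L$, so $|\psi(t)-\psi(0)|\le|t|/s\le\psi(0)|t|/(\tau L)$ and $\psi(0)\ge\tau/s$.

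(ii) For a standard loss, choose $j\ge1$ with $2^{-j}\le\eta/2$, and put $R=2R_0^j$. We have $\psi(0)\ge D(s\psi(0))\ge D(L)$. If $t\ge RL$ and $a\in\psi(t)$ is positive, then $t+sa>R_0^jL$, so $a\le D(R_0^jL)\le2^{-j}\psi(0)$. Take $\rho_+=c_1=\eta/2$ and $\rho_-=1$.

For $\ell_\mu$, the values of $\psi$ lie in $[\mu,1+\mu]$. Put $R=2(1+\mu)/\mu$. For $t\ge RL$ we have $\psi(t)=\mu$. We also have $\psi(-t)=1+\mu$, since $s(1+\mu)\le RL$. Take $\rho_+=\mu/\psi(0)$, $\rho_-=(1+\mu)/\psi(0)$ and $c_1=(\eta-\mu(1-2\eta))/(1+\mu)$.
\end{proof}

\subsection{Too Little Weight on the Margin Mean}\label{sec:low}

Here the loss is standard, or it is $\ell_\mu$ with $\mu<\mu^*$. Label noise then penalizes large predictions even when their sign is right. We use a small fraction of the data to keep the predictor bounded. With few examples, a bounded predictor cannot change sign quickly enough.

\begin{proof}[Proof of Theorem \ref{thm:main} in this case]
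\emph{Constants.} Choose $\varrho\in(0,1)$ so small that $\eta=(1-b_0-b_1\varrho)/2$ satisfies the hypothesis of Lemma \ref{lem:force}(ii), and let $R,c_1$ be as in that lemma. Put $\sigma=\epsilon b_0/4$ and $\vartheta=\sigma/4$, and let $v_0$ be as in Lemma \ref{lem:force}(i). Set
\[
v_1=\min\Bigl\{v_0,\frac{\sigma K_0}4\Bigr\},\qquad\beta=\frac{\sigma v_1}{56R^2},\qquad k=\lceil2\ln m\rceil,\qquad\theta_0=\frac{16\gamma}\varrho .
\]
Choose $c$ so small that $m\le e^{c/\gamma}$ implies $26\theta_0k\le\beta c_1/8$. The symbol $o(1)$ refers to $m\to\infty$, uniformly in $\gamma$, $C$ and the kernel.

\emph{The distribution.} All types have the form $\varrho(\cos\theta,\sin\theta)$, and we write $g(\theta)$ for the value of $g$ there. The two \emph{central} angles $\pm\theta_0$ have probabilities $(1-\beta)(1\pm\epsilon)/2$. For $j=1,\dots,k$, the two \emph{outer} angles $\pm\theta_j$, where $\theta_j=(2j-1)\pi/(2k)$, have probability $\beta\pi_j/2$ each. Here $\pi_j=j^{-2}/\sum_{l\le k}l^{-2}\ge j^{-2}/2$.

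Every type has $|u^{(2)}|\ge\varrho\sin\theta_0\ge8\gamma$, so Lemma \ref{lem:embed} applies. Since $|\ip{w^*}{x}|\le\varrho$, each label has conditional probability at least $\eta$ at each type. By Chernoff bounds, the following events hold with probability $1-o(1)$.
\begin{itemize}
\item The labels of the central examples sum to at least $\sigma m$.
\item Each outer angle $\pm\theta_j$ receives between $m\beta\pi_j/4$ and $m\beta\pi_j$ examples, and each label occurs on at least a fraction $\eta-c_1/(4R)$ of them.
\end{itemize}
Assume these events and that of Lemma \ref{lem:embed}, and fix any solution. Each central type has probability at least $1/2-3\epsilon/4$, so it suffices to show that one of them is lost. Suppose that neither is.

\emph{Normalization.} Put $\delta=a_*-\kappa(\varrho^2)$, so that $\frac12\sum_{l\ge1}a_l\le\delta\le1$. Let $t_i=M_i-\delta\alpha_i$, and use $\psi$ with $s=C\delta$. Then
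\[
|t_i-y_ig(u_i)|\le e,\qquad\alpha_i\in C\psi(t_i).
\]
Put $A=C\psi(0)$. Let $L_*=L$ if the intercept is free, and $L_*=\min\{L,Am\}$ otherwise. In both cases $\delta A\le L_*$. Put $v=v_1L_*$.

We may assume that
\begin{equation}\label{eq:e}
e\le L_*/m,\qquad e\sum_i|\alpha_i|\le AL_* .
\end{equation}
This is trivial in setting (a). In setting (b), $|\alpha_i|/C$ is bounded in terms of $\ell$ and $m$. This is clear for $\ell_\mu$, and for a standard loss it follows from $\ell(M_i)\le m\ell(0)$. By Lemma \ref{lem:force}(i) and $L_*\ge\min\{1,A\}$, there is thus $\Lambda=\Lambda(\ell,m,\bar C)\ge1$ with $\sum_i|\alpha_i|\le\Lambda A$ and $A\le\Lambda L_*$. Any $\zeta\le1/(m\Lambda^3)$ gives (\ref{eq:e}).

\emph{The central values are small.} Define
\[
H=\max\{|g(\theta_0)|,|g(-\theta_0)|\},\qquad X=\sum_{j=1}^k\pi_j\,\frac{|g(\theta_j)|+|g(-\theta_j)|}2 .
\]
Since neither central type is lost, $H\le|g(\theta_0)-g(-\theta_0)|+e$.

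An odd trigonometric polynomial of degree at most $k$ has the form $h(\theta)=\sin\theta\,q(\cos\theta)$ with $\deg q<k$. Lagrange interpolation of $q$ at the zeros $\cos\theta_j$ of the $k$-th Chebyshev polynomial gives
\begin{equation}\label{eq:interp}
|h(\theta_0)|\le\sum_{j=1}^k\frac{\sin\theta_0\,|h(\theta_j)|}{k(\cos\theta_0-\cos\theta_j)}\le3\theta_0k\sum_{j=1}^k\frac{|h(\theta_j)|}{j^2}.
\end{equation}
Here we used $\theta_0\le\theta_1/2$ and $\cos\theta_0-\cos\theta_j\ge\frac2{\pi^2}(\theta_j^2-\theta_0^2)\ge3j^2/(8k^2)$.

The intercept and the terms $l\le k$ of $\kappa$ contribute a trigonometric polynomial of degree at most $k$ to $g$. The remaining terms contribute at most $r=2(3/8)^k\sum_i\delta|\alpha_i|$ at any angle. Since $s\psi$ is $1$-Lipschitz,
\[
\delta|\alpha_i|\le\delta A+|t_i|\le2L_*+H+4k^2X .
\]
By (\ref{eq:interp}) we have $H\le12\theta_0kX+4r+e$. As $k^2m(3/8)^k=o(1)$, it follows that
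\begin{equation}\label{eq:H}
H\le(13\theta_0k+o(1))X+o(1)L_* .
\end{equation}

\emph{Comparison with the constant predictor $v$.} Consider $Z=\sum_i\alpha_i(t_i-y_iv)$. Let $W^2=\sum_{i,j}\alpha_i\alpha_jy_iy_j\kappa(u_i\cdot u_j)$. Positive semidefiniteness gives $W^2\ge a_0F^2$, and we have $\sum_i\alpha_iy_ig(u_i)=W^2$. Hence $Z\ge W^2-vF-AL_*$. With a free intercept, $F=0$. Otherwise $vF\le W^2/2+v^2/(2a_0)$, and $v^2/(2a_0)\le\sigma vAm/4$ by the choice of $v_1$. In both cases,
\begin{equation}\label{eq:Z}
\frac Z{Am}\ge\frac{W^2}{2Am}-\frac{\sigma v}4-o(1)L_* .
\end{equation}

We now bound $Z$ from above. Choose $A_i\in C\psi(y_iv)$, so that $|A_i-A|\le\vartheta A$. Monotonicity of $\psi$ gives
\begin{equation}\label{eq:mono}
\alpha_i(t_i-y_iv)\le A_i(t_i-y_iv).
\end{equation}
Hence the central examples contribute at most $-(\sigma-\vartheta)v+2H+2e$ to $Z/(Am)$. By (\ref{eq:H}), this is at most
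\begin{equation}\label{eq:central}
-\frac{3\sigma v}4+\Bigl(\frac{\beta c_1}8+o(1)\Bigr)X+o(1)L_* .
\end{equation}

Suppose first that $L_*=L$. Use (\ref{eq:mono}) for $|t_i|<RL$ and Lemma \ref{lem:force}(ii) for $|t_i|\ge RL$. Together they give
\[
\alpha_i(t_i-y_iv)\le A\bigl[\rho_+(t_i)_+-\rho_-(-t_i)_++6R^2L\bigr].
\]
Replacing $t_i$ by $y_ig(u_i)$ changes the bracket by at most $Re\le RL$. At an outer angle $\theta$ both labels have frequency at least $\eta-c_1/(4R)$, so the bracket averages there to at most $7R^2L-c_1|g(\theta)|/2$. Thus the outer examples contribute at most
\[
14R^2\beta L-\frac{\beta c_1}4X=\frac{\sigma v}4-\frac{\beta c_1}4X
\]
to $Z/(Am)$. Adding (\ref{eq:central}) gives $Z/(Am)\le-\sigma v/2+o(1)L_*$ for large $m$. This contradicts (\ref{eq:Z}), because $v=v_1L_*$.

It remains to treat $L_*=Am<L$, where there is no intercept. By the Cauchy--Schwarz inequality $|g|\le W$, so $X\le W$. By (\ref{eq:mono}), the outer examples contribute at most $4\beta(X+e+v)$ to $Z/(Am)$. For large $m$ we obtain
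\[
\frac Z{Am}\le-\frac{3\sigma v}4+5\beta W+4\beta v+o(1)L_* .
\]
Now $5\beta W\le W^2/(2L_*)+13\beta^2L_*$. Comparing with (\ref{eq:Z}) gives $\sigma v_1/2\le17\beta+o(1)$, which contradicts the choice of $\beta$.
\end{proof}

\subsection{Too Much Weight on the Margin Mean}

The remaining case is $\ell=\ell_\mu$ with $\mu>\mu^*$, or with $\mu=\mu^*$ and $b_1>0$. Examples far from the boundary now keep pulling on the solution, however large their margins become. We use them to tilt the boundary, adapting the ``puller'' of Long and Servedio \cite{LS}. This case does not need the upper bound on $m$.

\begin{proof}[Proof of Theorem \ref{thm:main} in this case]
Put $b=b_0+b_1/16$. The assumption on $\mu$ gives $c_2=\mu b-(1-b)/2>0$. Let $\beta=\epsilon/4$ and $\sigma=\beta b_0/2$, and fix an even $T\ge2/\epsilon$.

The type $p=(\frac12,\frac12)$ has probability $\beta$. The remaining probability is shared equally among
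\[
z_j=\bigl(64j\gamma,\ 16(-1)^j\gamma\bigr),\qquad j=1,\dots,T .
\]
The clean labels of these types alternate, and $\|z_j\|\le r:=80T\gamma$. For small $\gamma$ we have $p\cdot z_1\ge r^2$ and $p\cdot z_{j+1}-p\cdot z_j\ge16\gamma$. Apply Lemma \ref{lem:embed}.

Instances of type $p$ have $\E[y\mid x]\ge b$, and the mean label of the other types is at least $-\gamma$. Every $\alpha_i$ lies in $[\mu C,(1+\mu)C]$. So by Hoeffding's inequality for the label counts, with probability $1-o(1)$ we have $\sum_iy_i\ge\sigma m$, and every solution satisfies
\[
\sum_{i:\,u_i=p}\alpha_iy_i\ge\beta c_2Cm/2 .
\]

The function $\kappa$ is non-decreasing and convex on $[-1,1]$. Separating the examples of type $p$ from the others, we get, for small $\gamma$,
\begin{equation}\label{eq:incr}
g(z_{j+1})-g(z_j)\ge Cm\,\kappa'(r^2)\bigl[8\beta c_2\gamma-2(1+\mu)r^2\bigr]\ge4\beta c_2\gamma\,Cm\,\kappa'(r^2)\ge0 .
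\end{equation}
Suppose that $|g(z_j)|\le e$ for at most one $j$. By monotonicity, in all but one of the pairs $(z_1,z_2),(z_3,z_4),\dots$, the two values of $g$ both exceed $e$ or are both below $-e$. Each such pair contains a lost type. The lost types then have probability at least $(1-\beta)(1/2-1/T)\ge1/2-3\epsilon/4$, as required.

Otherwise, $|g|\le e$ at two consecutive types. We show that this is impossible if $\zeta$ is small enough in terms of $m,\gamma,\bar C$ and the constants. When $\zeta=0$, the same argument works for every $C$.

Since $e\le\zeta(1+\mu)Cm$, (\ref{eq:incr}) gives $\kappa'(r^2)=O(\zeta/\gamma)$. Put $\omega=\sum_{l\ge1}a_l(3/8)^l$. By the Cauchy--Schwarz inequality,
\[
\omega^2\le\sum_{l\ge1}a_l4^{-l}\le2\kappa'(r^2)=O(\zeta/\gamma).
\]
Let $\xi=(\omega+\zeta)(1+\mu)Cm$. The function $g$ is within $\omega\sum_i\alpha_i$ of the constant $g_0=a_0F+w_0$, so $|g_0|\le\xi$. With $\delta=a_*-a_0$, it follows that $|M_i-\delta\alpha_i|\le2\xi$ for all $i$.

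Apply Lemma \ref{lem:force}(i) with $s=C\delta$ and $\vartheta=\sigma/2$. For small $\zeta$ we have $2\xi\le v_0$, so every $\alpha_i$ is within a factor $1\pm\sigma/2$ of $C\psi(0)\ge\mu C$. Hence $F\ge\sigma\mu Cm/2$. With a free intercept, this contradicts $F=0$. Without one, it gives $K_0\sigma\mu Cm/4\le a_0F=g_0\le\xi$, which is false for small $\zeta$.
\end{proof}

\subsection{Tightness}

The exponent $1/\gamma$ cannot be improved for SVM. This follows from the polynomial method of Shalev-Shwartz et al.\ \cite{SSS}, and we include the argument for completeness.

\begin{theorem}\label{thm:tight}
SVM with $K(x,x')=1/(2-\ip{x}{x'})$, no intercept and a suitable $C$ has expected error at most $\epsilon$ on every $\gamma$-problem, given $\exp(O(\gamma^{-1}\log(2/(\epsilon b_0))))$ examples.
\end{theorem}

\begin{proof}
Let $\alpha=\epsilon b_0/2$. There is an odd polynomial $q(t)=\sum_lq_lt^l$ of degree $k=O(\gamma^{-1}\log(1/\alpha))$ with $|q|\le1$ on $[-1,1]$ and $q\ge1-\alpha$ on $[\gamma,1]$; see \cite{GSLW}. Bernstein's growth inequality bounds $|q|$ by $(1+\sqrt2)^k$ on the unit circle, and so it bounds each $|q_l|$ by the same number. Since $K=\sum_l2^{-l-1}\ip{x}{x'}^l$, the function $q(\ip{w^*}{x})$ has squared norm at most $B^2=\sum_l2^{l+1}q_l^2=e^{O(k)}$.

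The hinge risk of this function is within $\alpha$ of the smallest possible. A wrong sign raises the conditional hinge risk by at least $b_0$. The proof of (\ref{eq:stab}) applies with $\mu=\nu=0$ to any feature map into the unit ball. Optimizing $\rho$ bounds the expected error by $(\alpha+12B/\sqrt m)/b_0$.
\end{proof}

\section{Related Work}

Daniely et al.\ \cite{DLS} proved the closest lower bound. For adversarial noise, they showed that kernel methods with $\exp(o(\gamma^{-2/7}))$ examples have approximation ratio $\Omega(1/(\gamma\,\mathrm{polylog}\,m))$. Section \ref{sec:low} borrows their idea of an unbalanced pair at margin $\pm\gamma$, together with auxiliary points that keep a polynomial bounded. Their theorem assumes continuous feature maps and near-optimal population loss, so it does not apply to overfitted solutions. Adversarial noise is also hard for all efficient learners under complexity assumptions \cite{Da}, so it is not a setting in which LDM succeeds. Theorem \ref{thm:main} concerns a problem that LDM solves, makes neither assumption, and has the optimal exponent.

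Long and Servedio \cite{LS} gave a fixed two-dimensional example on which convex potentials fail under random noise. Van Rooyen et al.\ \cite{RMW} showed that the minimizer of the linear loss, which is the margin mean alone, is unaffected by such noise. Mansour et al.\ \cite{MNW} observed that the example of \cite{LS} can be avoided by changing the model. Theorems \ref{thm:main} and \ref{thm:tight} show that doing so with a kernel costs SVM $e^{\Theta(1/\gamma)}$ examples.

Many lower bounds for kernels, such as \cite{BES}, show that the target has no good representation in the feature space. That approach is unavailable here, since the linear kernel represents the target with margin $\gamma$. The splitting of a kernel matrix into a smooth part and a diagonal is known for smooth dot-product kernels \cite{EK}, and Liang and Rakhlin \cite{LR} used it to explain benign interpolation. Lemma \ref{lem:ramsey} obtains such a splitting for arbitrary kernels, in the spirit of spreading models \cite{BS}. Ramsey arguments were used earlier for lower bounds on private learning \cite{ALMM}.

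\section{Conclusions}

The margin mean and the margin variance give LDM an exponential advantage in sample size, and no choice of kernel recovers it. The mean is needed to tolerate random label noise, and the variance is needed in addition when the noise decreases linearly with the margin.

The result has limits. The hard distribution depends on the sample size and on the loss, including the weight $\mu$. For arbitrary kernels its dimension comes from Ramsey's theorem, and is therefore enormous. Kernels constructed from the data are covered only when they belong to the families in Theorem \ref{thm:main}, and machines without an intercept only when the kernel is bounded below. It would be interesting to know whether the full exponential separation holds for every kernel in dimension polynomial in $1/\gamma$.

\end{document}
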